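\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\vf}{\varphi}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Symbol sampling in tight frames: \\ a threshold at redundancy two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pseudodifferential operator of order zero, such as the normalized
wave-equation Hessian, can be approximated by a diagonal matrix in a tight
frame, with samples of the symbol on the diagonal. For curvelets and wave
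atoms, the known error above wave number $K$ is $O(K^{-1/2})$. This paper
asks how much a better frame can achieve. We work in any dimension $d\ge2$,
and require one frame to serve all smooth symbols with compact spatial
support. The best possible rate is $K^{-1}$, and the critical redundancy for
attaining it is found to be two, regardless of the dimension. We construct
parabolically localized frames of redundancy $2+\eps$ with error $O(K^{-1})$.
Below redundancy two, every tight frame has error at least of order
$K^{-1}\log K$, and every parabolically localized one has error at least of
order $K^{-1/2}$. The logarithm cannot be replaced by a power: without
parabolic localization, redundancy $1+\eps$ suffices for error
$O(K^{-1+\eps})$.
\end{abstract}

\section{Introduction}

\subsection{Problem setup: diagonal scaling in phase space}

This paper is about the accuracy with which a pseudodifferential operator can
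be replaced by a diagonal matrix. The motivating example is the Hessian $H$
of linearized seismic inversion. In two dimensions and under idealized
conditions, $H(-\Delta)^{-1/2}$ is pseudodifferential of order zero, and its
symbol records how well each position and dip is illuminated.

Demanet et al.\ \cite{DLB} probe this operator with trial functions built in
curvelet space. They justify that choice by a variant of a theorem of Stolk
\cite{HMS}: multiplying each curvelet coefficient by the value of the symbol
at the center of the curvelet reproduces the operator to within $O(K^{-1/2})$,
on models with wave numbers above $K$ \cite[Theorem 2]{DLB}. (Since curvelets
resolve $|k|$ only up to a factor, the symbol should be understood as
homogeneous to leading order.) They note that wave atoms share this property
and that several other systems lack it. Our question is how far the estimate
can be improved when the frame is chosen freely.

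\bigskip

Let $d\ge2$ and $D=-\ii\nabla$. By a \emph{symbol} we mean a smooth function
$a(x,k)$ on $\R^{2d}$ that vanishes for $x$ outside a bounded set and obeys
\[
|\pd_k^\alpha\pd_x^\beta a(x,k)|\le C_{\alpha\beta}(1+|k|)^{-|\alpha|}.
\]
It is \emph{homogeneous} if it does not depend on $|k|$ for $|k|\ge1$. Its
operator is
$a(x,D)f=(2\pi)^{-d/2}\int e^{\ii x\cdot k}a(x,k)\hat f(k)\,dk$.

A \emph{labelled frame} is a countable family $\vf_\mu\in L^2(\R^d)$ with
$\sum_\mu|\ip f{\vf_\mu}|^2=\|f\|^2$ for all $f$, together with arbitrary
points $z_\mu=(x_\mu,k_\mu)\in\R^{2d}$. No lattice structure, smoothness, or
decay is assumed. The diagonal approximation and its error are
\[
M_af=\sum_\mu a(z_\mu)\ip f{\vf_\mu}\vf_\mu,
\qquad
e_a(K)=\big\|\big(M_a-a(x,D)\big)\,1_{|D|\ge K}\big\|_{L^2\to L^2}.
\]

We call the frame \emph{parabolic} if there is a constant $C$ such that, with
$\omega_\mu=1+|k_\mu|$,
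\begin{equation}\label{eq:parabolic}
\begin{gathered}
\big\|\,|x-x_\mu|^2\vf_\mu\big\|\le C\omega_\mu^{-1},\\
\supp\hat\vf_\mu\subset\big\{k:\ C^{-1}\omega_\mu\le1+|k|\le C\omega_\mu,\
\operatorname{dist}(k,\R k_\mu)\le C\omega_\mu^{1/2}\big\}.
\end{gathered}
\end{equation}
In words, $\vf_\mu$ lives within $\omega_\mu^{-1/2}$ of its label in position
and in direction. Bandlimited curvelets and directional wave atoms are
parabolic.

\subsection{Redundancy}

The cost of a diagonal scaling is its number of coefficients. A model on the
unit cube, sampled at bandwidth $K$, has $(K/\pi)^d$ grid points. Let $N(K)$
be the least cardinality of an index set $I$ such that
\begin{equation}\label{eq:count}
\sum_{\mu\notin I,\ x_\mu\in[0,1]^d}|\ip f{\vf_\mu}|^2\le K^{-1}\|f\|^2
\qquad\text{whenever }\supp\hat f\subset[-K,K]^d .
\end{equation}
The \emph{redundancy} is the number of coefficients per grid point,
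\[
\rho=\limsup_{K\to\infty}\frac{N(K)}{(K/\pi)^d}.
\]
The tolerance in (\ref{eq:count}) lets the definition cover frames that are
not bandlimited. Our results are summarized below, up to constant factors.
Here $\eps>0$ is arbitrary.

\begin{center}
\begin{tabular}{l|l|l}
class of frames & lower bound & construction\\ \hline
all & $K^{-1}$ & $K^{-1}$, parabolic, $\rho\le2+\eps$\\
$\rho<2$ & $K^{-1}\log K$ & $K^{-1+\eps}$, $\rho\le1+\eps$\\
$\rho<2$, parabolic & $K^{-1/2}$ & $K^{-1/2}$, parabolic, $\rho\le1+\eps$
\end{tabular}
\end{center}

Thus the best exponent for parabolic frames jumps from $1/2$ to $1$ as the
redundancy crosses two. Each construction works for all symbols. Each lower
bound concerns the largest error over a finite list of homogeneous symbols,
chosen before the frame. We do not claim a lower bound for a frame tailored
to one given Hessian, or for diagonals other than samples of the symbol.

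\subsection{Cancelling the bias}

The error $K^{-1/2}$ comes from the linear term in the Taylor expansion of the
symbol. It disappears if the frame is \emph{unbiased}, meaning that $M_a$ is
exact for linear $a$.

The usual way to build a tight frame is to choose frequency windows with
$\sum_j\chi_j^2=1$ and to expand each windowed piece in its own Fourier series
\cite{DGM}. Unbiasedness then requires $\sum_j\chi_j(k)^2k_j=k$. Almost every
$k$ lies outside the affine hull of any $d$ labels, so at least $d+1$ windows
must overlap almost everywhere. (For homogeneous symbols only the angles
matter, and the same count gives $d$.) This suggests that the price of the
rate $K^{-1}$ grows with the dimension.

We avoid that growth with a checkerboard. Cut frequency space into small
cubes, colored black and white. We construct a nearly nonredundant frame whose
bias only couples cubes of opposite colors. Applying it separately to the
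black and white parts of a model removes the bias in all coordinates at once,
and doubles the number of coefficients.

The factor two is also necessary. An unbiased frame displays the operator
$x_1+\ii D_1$ as a corner of a diagonal matrix. The commutator of this
operator with its adjoint is positive definite, and a normal matrix needs
about one extra dimension for each positive eigenvalue of that commutator.
The proof makes this count quantitative on discs in phase space. The logarithm
arises because discs of every dyadic radius contribute.

\subsection{Previous work}

The other theorem of \cite{DLB}, on the conditioning of randomized fitting,
was improved by Chiu and Demanet \cite{CD}. On diagonal approximation, the
closest work is that of Herrmann, Moghaddam and Stolk \cite{HMS}; see also de
Hoop et al.\ \cite{dHSUH}. The gain of a full derivative is classical for
\emph{continuous} wave packet transforms \cite{CF}, whose redundancy is
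infinite. Gaining accuracy by reproducing polynomials is the principle of
Strang and Fix \cite{SF}. Gr\"ochenig \cite{G} and Cordero, Gr\"ochenig and
Nicola \cite{CGN} improve accuracy in Gabor frames by adding side diagonals.
We know of no earlier determination, among arbitrary tight frames, of the
redundancy that a single diagonal needs for the rate $K^{-1}$.

The lower bound $K^{-1}$ is a form of the uncertainty principle for joint
measurements \cite{AK,Pol}, and the bound for orthonormal bases in Theorem
\ref{thm:lower}(i) is in the spirit of Battle's proof of the Balian--Low
theorem \cite{Battle}. Both are included for completeness. The Balian--Low
obstruction occurs at redundancy one, whereas the obstruction studied here
persists up to two.

Several tools are borrowed. Lemma \ref{lem:corner} is a stable version of a
known bound on normal completions of matrices, recalled in
\cite[(1.2)]{KSW}. Degani, Schiff and Tannor \cite{DST} use a related rank
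bound for cubature. Comparing dimensions locally follows Landau
\cite{Landau}, and we use Daubechies' diagonalization of localization
operators \cite{Dau}. Our constructions solve an equation of the type studied
by Narasimhan and Ramanan for universal connections \cite{NR}, and the last
one uses the corrugations of Nash \cite{Nash}.

\section{Theory}

We write $\|\cdot\|_1$ for the trace norm, and $O(K^{-\infty})$ for a quantity
that decays faster than every power of $K$. Notation introduced in Section
\ref{sec:lower} is not carried over to the later subsections. We will use the
following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:dom}
\Big\|\sum_\mu c_\mu\phi_\mu\phi_\mu^*\Big\|
\le\Big\|\sum_\mu|c_\mu|\phi_\mu\phi_\mu^*\Big\|.
\end{equation}

\subsection{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0<\rho_0<2$. There is a finite set $\mathcal A$ of
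homogeneous symbols with the following property. For every labelled frame
there is $c>0$ such that $e(K)=\max_{a\in\mathcal A}e_a(K)$ obeys, for all
large $K$:
\begin{enumerate}
\item[(i)] $e(K)\ge cK^{-1}$; and $e(K)\ge cK^{-1/2}$ if the frame is an
orthonormal basis;
\item[(ii)] $e(K)\ge cK^{-1}\log K$ if $\rho\le\rho_0$;
\item[(iii)] $e(K)\ge cK^{-1/2}$ if $\rho\le\rho_0$ and the frame is
parabolic.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) both follow from inequality (\ref{eq:master}) below. Its
source is a fact of linear algebra.

\begin{lemma}\label{lem:corner}
Let $T$ be an $n$-by-$n$ matrix with $\|T\|\le R$. Assume that
$\ip{(TT^*-T^*T)f}{f}\ge\gamma\|f\|^2$ on a subspace of dimension $n'\ge1$,
where $\gamma>0$. Let $(\phi_\mu)_{\mu\in I}$ be finitely many vectors with
$G=\sum\phi_\mu\phi_\mu^*\le1$, and let $T'=\sum t_\mu\phi_\mu\phi_\mu^*$ with
$|t_\mu|\le R$. Then
\[
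\gamma\,(n+n'-|I|)\le2R^2\tr(1-G)+4R\,\|T-T'\|_1 .
\]
\end{lemma}

\begin{proof}
Write $G=U^*U$ and $T'=U^*ZU$, where $U$ has rows $\phi_\mu^*$ and
$Z=\diag(t_\mu)$. Put $Q=1-UU^*\ge0$ and $\tau=\tr(1-G)$. Since $Z$ is normal,
\[
[T',T'^*]=U^*Z^*QZU-U^*ZQZ^*U\le U^*Z^*QZU .
\]
Split $Q=Q_0+Q_1$, where $Q_0$ projects onto $\ker U^*$. Then
$\rank Q_0=|I|-\rank G\le|I|-n+\tau$, while $Q_1\ge0$ has trace
$\rank G-\tr G\le\tau$. The given subspace meets $\ker(Q_0ZU)$ in dimension at
least $n+n'-|I|-\tau$. Take the trace of $[T,T^*]$ over this intersection, and
use $\|[T,T^*]-[T',T'^*]\|_1\le4R\|T-T'\|_1$. We obtain
\[
\gamma\,(n+n'-|I|-\tau)\le R^2\tau+4R\,\|T-T'\|_1 .
\]
It remains to note that $\gamma\le R^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\eta>0$, small in terms of $d$ and $\rho_0$. Constants may depend on
$\eta$, except those in $O(\eta)$.

\medskip\noindent\emph{Step 1: the symbols.}
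Let
\[
\Gamma=\{(x,k):x\in(0,1)^d,\ k_d>\max_{i<d}|k_i|\},
\qquad \zeta=x_1+\ii k_1/k_d .
\]
Write $x'=(x_2,\dots,x_d)$. Choose a real $\chi\in C_c^\infty((0,1)^{d-1})$
with $\sum_{m\in\Z^{d-1}}\chi(x'+(1-\eta)m)^2=(1-\eta)^{1-d}$. Choose a
homogeneous symbol $\psi=\psi_1(x)\psi_2(k)$ supported in $\Gamma$, with
$0\le\psi_1,\psi_2\le1$. We require $\psi_1=1$ near
$[\eta,1-\eta]\times\supp\chi$, and $\psi_2=1$ when $|k|\ge1$ and
$\max_{i<d}|k_i|\le(1-\eta/2)k_d$. The set $\mathcal A$ consists of $\psi$,
$\psi\zeta$, $\psi\bar\zeta$, $\psi|\zeta|^2$ and their images under the
symmetries of the unit cube. Put $\zeta_\mu=\zeta(z_\mu)$ for $z_\mu\in\Gamma$,
and
\[
e_0=e(\eta K/2),\qquad\delta=e_0+K^{-1}.
\]
It suffices to prove the stated bounds for $e_0$.

\medskip\noindent\emph{Step 2: the trial functions.}
Let $J$ be the set of $j=(j_2,\dots,j_d)\in\frac{2\pi}{1-\eta}\Z^{d-1}$ with
$\eta K\le j_d\le(1-\eta)K$, and $|j_i|\le(1-\eta)j_d$ for $2\le i<d$. The
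functions $u_j=\chi(x')e^{\ii j\cdot x'}$ are orthonormal. For large $K$,
Riemann sums give
\begin{equation}\label{eq:J}
|J|\asymp K^{d-1},\qquad
\sum_{j\in J}j_d=(1+O(\eta))\frac{K^d}{2d\,\pi^{d-1}} .
\end{equation}
Consider the rectangles in $\C$
\[
\mathcal R_p=\{w=w_1+\ii w_2:\ p\eta\le w_1\le1-p\eta,\ |w_2|\le1-p\eta\},
\qquad p=1,2.
\]
The operator $b_j=x_1+\ii D_1/j_d$ obeys $[b_j,b_j^*]=2/j_d$. For
$w\in\mathcal R_1$, let $h^0_{w,j}$ be the normalized Gaussian with
$b_jh^0_{w,j}=wh^0_{w,j}$, and let $h^m_{w,j}$ be the normalization of
$(b_j^*-\bar w)^mh^0_{w,j}$. These are orthonormal Hermite functions, with
$(b_j-w)h^m_{w,j}=\sqrt{2m/j_d}\,h^{m-1}_{w,j}$. Set
$g^m_{w,j}=h^m_{w,j}\otimes u_j$, and let $B_w$ and $B_w^*$ act on
$f_j\otimes u_j$ as $b_j-w$ and $b_j^*-\bar w$.

We claim that, with $\sigma=\psi\,(\zeta-w)$, every unit vector $f$ in the
span of the $g^m_{w,j}$ with $j\in J$ and $m\le K^{1/3}$ obeys
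\begin{equation}\label{eq:first}
\|M_\psi f-f\|+\|M_\sigma f-B_wf\|+\|M_{\bar\sigma}f-B_w^*f\|\le C\delta ,
\end{equation}
and that
\begin{equation}\label{eq:second}
\sum_{z_\mu\in\Gamma}\psi(z_\mu)|\zeta_\mu-w|^2|\ip{g^0_{w,j}}{\vf_\mu}|^2
\le j_d^{-1}+Ce_0+CK^{-3/2}.
\end{equation}

For $m\le K^{1/3}+1$, the $p$-th power of $x_1-w_1$ or of $D_1/j_d-w_2$ sends
$h^m_{w,j}$ to a vector of norm $O(K^{-p/3})$. So, up to $O(K^{-\infty})$,
$g^m_{w,j}$ lives in $|x_1-w_1|\le K^{-1/4}$, and its Fourier transform lives
within $K^{3/4}$ of $(w_2j_d,j)$. There are polynomially many pairs $(m,j)$.
Hence on their span $\psi_1(x)$, $\psi_2(D)$, and the frequency cutoffs to
$[-K,K]^d$ and to $|k|\ge\eta K/2$ all act as the identity, up to
$O(K^{-\infty})$. In particular $M_af=a(x,D)f+O(e_0)+O(K^{-\infty})$ for
$a\in\mathcal A$.

It remains to identify $q(D)f$, where $q=\psi_2k_1/k_d$. Write
$f=\sum f_j\otimes u_j$ and $\tilde f=\sum(D_1f_j/j_d)\otimes u_j$. By
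Bessel's inequality,
\[
D_d\tilde f-D_1f=\sum_j(D_1f_j/j_d)\otimes(D_d\chi)e^{\ii j\cdot x'}
\]
has norm $O(1)$. Applying the multiplier
$\psi_2(k)k_d^{-1}1_{|k|\ge\eta K/2}$ gives $q(D)f=\tilde f+O(K^{-1})$, and
(\ref{eq:first}) follows. For $g=g^0_{w,j}$, the left side of
(\ref{eq:second}) equals
\[
\|(x_1-w_1)g\|^2+\|(q(D)-w_2)g\|^2+O(e_0)+O(K^{-\infty}).
\]
Both norms are $(2j_d)^{-1/2}+O(K^{-1})$, which proves (\ref{eq:second}).

\medskip\noindent\emph{Step 3: part (i).}
By (\ref{eq:first}), $\|M_\sigma g\|\le C\delta$ and
$\|M_{\bar\sigma}g\|\ge\sqrt{2/j_d}-C\delta$. For an orthonormal basis these
two norms are equal, so $\delta\ge cK^{-1/2}$. For any frame,
$\|M_{\bar\sigma}g\|^2\le\sum|\sigma(z_\mu)|^2|\ip g{\vf_\mu}|^2$, which is at
most the left side of (\ref{eq:second}). If $e_0\le K^{-1}$, this gives
$2/j_d\le1/j_d+Ce_0+CK^{-3/2}$. So $e_0\ge c/K$ in any case.

\medskip\noindent\emph{Step 4: the relevant coefficients.}
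From now on $\rho\le\rho_0$. Take $I$ as in (\ref{eq:count}) with
$|I|\le(\rho_0+\eta)(K/\pi)^d$. The $2d$ images of $\Gamma$ under the
symmetries of the cube are disjoint. After applying such a symmetry, we may
assume that
\begin{equation}\label{eq:I0}
I_0=\{\mu\in I:z_\mu\in\Gamma\}\quad\text{obeys}\quad
|I_0|\le(\rho_0+\eta)\frac{K^d}{2d\,\pi^d}.
\end{equation}
For $f$ as in (\ref{eq:first}) we have
$\sum(1-\psi(z_\mu))|\ip f{\vf_\mu}|^2\le C\delta$. This controls the labels
outside $\Gamma$, and (\ref{eq:count}) controls the other indices outside
$I_0$. Therefore
\begin{equation}\label{eq:outside}
\sum_{\mu\notin I_0}|\ip f{\vf_\mu}|^2
+\sum_{\mu\in I_0}(1-\psi(z_\mu))|\ip f{\vf_\mu}|^2\le C\delta .
\end{equation}
Define a measure $\nu$ on $[0,3]$, which records how far the coefficients of a
Gaussian spread from its center, by
\[
\int F\,d\nu=\frac1{|J|}\sum_{j\in J}\sum_{\mu\in I_0}
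\int_{\mathcal R_1}F(|\zeta_\mu-w|)\,|\ip{g^0_{w,j}}{\vf_\mu}|^2\,dw ,
\]
where $dw$ is area. By (\ref{eq:second}) and (\ref{eq:outside}),
\begin{equation}\label{eq:variance}
\int s^2\,d\nu(s)\le C\delta .
\end{equation}
We will show that, for a large constant $C_0$,
\begin{equation}\label{eq:master}
\frac c{Kr}\le\delta+\int_{s>\eta r}s\,d\nu(s)
\qquad\text{for all }\ C_0K^{-1/2}\le r\le K^{-1/3}.
\end{equation}

\medskip\noindent\emph{Step 5: proof of (\ref{eq:master}).}
Let $m_j=\lfloor r^2j_d/2\rfloor$, with $C_0$ so large that $m_j\ge1/\eta$.
For $w\in\mathcal R_2$, let $\Pi_w$ project onto the span of the $g^m_{w,j}$
with $j\in J$ and $m<m_j$. By (\ref{eq:J}), its rank is
\begin{equation}\label{eq:n}
n=\sum_jm_j=(1+O(\eta))\frac{r^2K^d}{4d\,\pi^{d-1}}\asymp Kr^2|J|,
\qquad\text{and}\qquad|J|\le\eta n .
\end{equation}
The restriction $T$ of $B_w$ to this span is a direct sum of weighted shifts.
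It has norm at most $r$, and $[T,T^*]\ge2/K$ on the span of the $n-|J|$ basis
vectors with $m<m_j-1$.

Put $\phi_\mu=\Pi_w\vf_\mu$. By (\ref{eq:dom}), (\ref{eq:first}) and
(\ref{eq:outside}),
\[
\Big\|\Pi_w-\sum_{\mu\in I_0}\phi_\mu\phi_\mu^*\Big\|
+\Big\|T-\sum_{\mu\in I_0}(\zeta_\mu-w)\phi_\mu\phi_\mu^*\Big\|\le C\delta .
\]
Separate the nearby labels from the others by setting
\[
I_w=\{\mu\in I_0:|\zeta_\mu-w|\le(1+2\eta)r\},\qquad
\tau_w=\sum_{\mu\in I_0\setminus I_w}|\zeta_\mu-w|\,\|\phi_\mu\|^2 .
\]
Apply Lemma \ref{lem:corner} to $I_w$, with $t_\mu=\zeta_\mu-w$ and $R=2r$.
Since $\tr(1-G)\le Cn\delta+\tau_w/r$ and $\|T-T'\|_1\le Cn\delta+\tau_w$, it
gives
\begin{equation}\label{eq:local}
K^{-1}\big(2n-|J|-|I_w|\big)\le Cr\,(n\delta+\tau_w).
\end{equation}

We average over $w\in\mathcal R_2$, whose area is $2+O(\eta)$. Each
$\mu\in I_0$ belongs to $I_w$ for a set of $w$ of area at most
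$\pi(1+2\eta)^2r^2$. By (\ref{eq:I0}) and (\ref{eq:n}), the mean of $|I_w|$ is
at most $(\rho_0+O(\eta))n$. Since $\rho_0<2$ and $\eta$ is small, the left
side of (\ref{eq:local}) has mean at least $cn/K$.

To bound the mean of $\tau_w$, recall that
$|\ip{h^0_{w',j}}{h^m_{w,j}}|^2=e^{-y}y^m/m!$ with $y=j_d|w'-w|^2/2$. By
rotation invariance, the operator
\[
\frac{j_d}{2\pi}\int_{|w'-w|\le(1+\eta)r}h^0_{w',j}(h^0_{w',j})^*\,dw'
\]
is diagonal in the basis $h^m_{w,j}$. Its eigenvalues are
$\frac1{m!}\int_0^{y_0}y^me^{-y}dy$, where $y_0=(1+\eta)^2r^2j_d/2$
\cite{Dau}. For $m<m_j$ they are at least $1-(1+\eta)^{-2}$, by Markov's
inequality. Hence
\[
\|\Pi_w\vf_\mu\|^2\le CK\sum_j\int_{|w'-w|\le(1+\eta)r}
|\ip{g^0_{w',j}}{\vf_\mu}|^2\,dw' .
\]
These $w'$ lie in $\mathcal R_1$. If $\mu\in I_0\setminus I_w$, then
$s=|\zeta_\mu-w'|$ exceeds $\eta r$, and $|\zeta_\mu-w|\le Cs$. Integrating
first in $w$, we find
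\[
\int_{\mathcal R_2}\tau_w\,dw\le CKr^2|J|\int_{s>\eta r}s\,d\nu
\le Cn\int_{s>\eta r}s\,d\nu .
\]
This proves (\ref{eq:master}).

\medskip\noindent\emph{Step 6: part (ii).}
The measure $\nu$ does not depend on $r$. Integrate (\ref{eq:master}) in $r$
and use (\ref{eq:variance}):
\[
\frac cK\log\frac{K^{1/6}}{C_0}\le\delta+\frac1\eta\int s^2\,d\nu\le C\delta .
\]

\medskip\noindent\emph{Step 7: part (iii).}
We show that $\int s^4d\nu\le CK^{-2}$ for a parabolic frame. For
$\phi\in L^2(\R)$, consider the measure
$\frac{j_d}{2\pi}|\ip\phi{h^0_{w,j}}|^2dw$ on $\C$. Its marginals are the
distributions of $x_1$ and of $D_1/j_d$ in the state $\phi$, each convolved
with a Gaussian of variance $1/(2j_d)$. Apply this to
$\phi=\int\vf_\mu\bar u_j\,dx'$ for $\mu\in I_0$, and sum over $j$ by Bessel's
inequality. With $\theta=\im\zeta_\mu$, the result is
\begin{multline*}
K\sum_j\int_{\mathcal R_1}|\zeta_\mu-w|^4|\ip{g^0_{w,j}}{\vf_\mu}|^2dw\\
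\le C\Big(\big\||x-x_\mu|^2\vf_\mu\big\|^2
+K^{-4}\big\|(D_1-\theta D_d)^2(\chi\vf_\mu)\big\|^2+K^{-2}\Big).
\end{multline*}
If $\supp\hat\vf_\mu$ misses $\{\eta K/2\le|k|\le\sqrt d\,K\}$, the left side
is $O(K^{-\infty})$. Otherwise $\omega_\mu\asymp K$. The linear form
$k_1-\theta k_d$ vanishes on $\R k_\mu$, so it is $O(K^{1/2})$ on
$\supp\hat\vf_\mu$. By (\ref{eq:parabolic}) and $\|\vf_\mu\|\le1$, the right
side is then $O(K^{-2})$. Since $|I_0|\le CK|J|$, the fourth moment bound
follows.

Consequently $\int_{s>\eta r}s\,d\nu\le CK^{-2}r^{-3}$. Taking
$r=C_1K^{-1/2}$ in (\ref{eq:master}), with $C_1$ a large constant, gives
$\delta\ge cK^{-1/2}$.
\end{proof}

\subsection{Frames of redundancy $2+\eps$}\label{sec:two}

\begin{theorem}\label{thm:two}
For every $d\ge2$ and $\eps>0$ there is a parabolic labelled frame with
$\rho\le2+\eps$ such that $e_a(K)\le C_aK^{-1}$ for every symbol $a$ and all
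$K\ge1$.
\end{theorem}

We first reduce the problem to an equation for a matrix-valued function, and
then solve the equation. Given a labelled frame, let
$Vf=(\ip f{\vf_\mu})_\mu$. Let $Z_1,\dots,Z_{2d}$ be the operators
$x_1,\dots,x_d,D_1,\dots,D_d$, and let $\tilde Z_i$ multiply a sequence by the
$i$-th coordinate of $z_\mu$. On Schwartz functions, put
$W_i=\tilde Z_iV-VZ_i$.

\begin{lemma}\label{lem:duhamel}
Assume $\|W_i\|\le R$ and $\|V^*W_i\|\le b$ for all $i$. Let
$a(z)=\int e^{\ii\xi\cdot z}d\mathfrak m(\xi)$ for a finite measure
$\mathfrak m$, and let $a^w=\int e^{\ii\xi\cdot Z}d\mathfrak m(\xi)$ be its
Weyl quantization. Then
\[
\|M_a-a^w\|\le\int\big(b\,|\xi|_1+\tfrac12R^2|\xi|_1^2\big)\,d|\mathfrak m|(\xi).
\]
\end{lemma}

\begin{proof}
Put $A=\xi\cdot Z$, $\tilde A=\xi\cdot\tilde Z$ and $W=\xi\cdot W$. Duhamel's
formula
\[
e^{\ii t\tilde A}V-Ve^{\ii tA}
=\ii\int_0^te^{\ii s\tilde A}We^{\ii(t-s)A}\,ds
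\]
shows that its left side has norm at most $|t|\,\|W\|$. Taking adjoints,
$V^*e^{\ii s\tilde A}$ is within $|s|\,\|W\|$ of $e^{\ii sA}V^*$. Now multiply
the formula at $t=1$ by $V^*$ to get
$\|V^*e^{\ii\tilde A}V-e^{\ii A}\|\le\|V^*W\|+\frac12\|W\|^2$, and integrate
against $\mathfrak m$.
\end{proof}

We now describe a family of single-scale frames. Fix an integer $n\ge2$. Put
$p=n^d$, $\ell=1+1/n$ and $Q=[-\ell/2,\ell/2]^d$, and give
$\Sigma=(\R/\frac{2\pi}n\Z)^d$ its uniform probability measure. Choose a real
$\chi\in C_c^\infty(\operatorname{int}Q)$ with
$\sum_{m\in\Z^d}\chi(t+m)^2=1$. The formula
\[
(Sf)_l(t,s)=\chi(t)\sum_{m\in n\Z^d}\hat f(t+l+m)\,e^{\ii m\cdot s},
\qquad l\in\{1,\dots,n\}^d,
\]
defines an isometry $S:L^2(\R^d)\to L^2(Q\times\Sigma;\C^p)$. With
$\Delta_i=\diag(l_i)$,
\[
SD_i=(t_i+\Delta_i-\ii\pd_{s_i})S,\qquad
\ii\pd_{t_i}S=Sx_i+S_i ,
\]
where $S_i$ is defined like $S$ with $\ii\pd_i\chi$ in place of $\chi$. The
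operator $S_i$ is bounded, and $S^*S_i=0$ because
$\sum_m(\chi\pd_i\chi)(t+m)=0$.

Fix points $y_1,\dots,y_P\in\R^d$, and let $Y_i$ be the diagonal matrix of
their $i$-th coordinates. A \emph{profile} is a smooth function
$v:Q\times\Sigma\to\C^{P\times p}$ with $v^*v=1$. Expanding $vSf$ in the
orthonormal basis
\[
\ell^{-d/2}e^{-\ii\xi\cdot t+\ii m\cdot s}\,\mathbf e_\alpha,
\qquad\xi\in\tfrac{2\pi}\ell\Z^d,\quad m\in n\Z^d,\quad1\le\alpha\le P,
\]
defines a tight frame, which we label by $(\xi,m+y_\alpha)$. In this
representation $V=vS$, and the $\tilde Z_i$ are $\ii\pd_{t_i}$ and
$Y_i-\ii\pd_{s_i}$. There are no boundary terms, since $\chi$ vanishes near
$\pd Q$. The operators $W$ are therefore
\[
\ii(\pd_{t_i}v)S+vS_i
\qquad\text{and}\qquad
\big(Y_iv-\ii\pd_{s_i}v-v(t_i+\Delta_i)\big)S .
\]
So Lemma \ref{lem:duhamel} applies with $R=C(1+\|\nabla v\|_\infty)$ and with
$b$ equal to
\begin{equation}\label{eq:bias}
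b(v)=\max_i\Big(\|v^*\pd_{t_i}v\|_\infty
+\|v^*Y_iv-\ii v^*\pd_{s_i}v-t_i-\Delta_i\|_\infty\Big).
\end{equation}
The next lemma assembles such frames across scales.

\begin{lemma}\label{lem:scales}
Fix $n$, $P$, the points $y_\alpha$, and exponents $0\le\sigma\le1/2$,
$0\le\tau<1/2$. Assume that for each $L=2^j$, $j\ge0$, there is a profile
$v_j$ with
\[
b(v_j)\le CL^{\sigma-1/2},\qquad
\|\nabla v_j\|_\infty^2\le CL^\sigma,\qquad
\|\pd^\beta v_j\|_\infty\le C_\beta L^{\tau|\beta|}\ \text{ for all }\beta .
\]
Then there is a labelled frame with $\rho\le(1+C_d/n)P/n^d$, where $C_d$
depends only on $d$, such that $e_a(K)\le C_aK^{\sigma-1}$ for every symbol
$a$ and all $K\ge1$. The frame is parabolic if $v_j$ depends on neither $j$
nor $s$.
\end{lemma}

\begin{proof}
Choose smooth real windows with $\sum_{j\ge0}\theta_j^2=1$, where $\theta_0$
is supported in $\Omega_0=\{|k|_\infty\le2\ell\}$ and, for $j\ge1$,
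$\theta_j=\theta(\cdot/L)$ is supported in
$\Omega_j=\{L\le|k|_\infty\le2\ell L\}$. Dilate the frame of $v_j$, replacing
each vector $\phi(x)$ by $L^{d/4}\phi(L^{1/2}x)$ and each label $(x,k)$ by
$(L^{-1/2}x,L^{1/2}k)$. Write $M^j_a$ for the diagonal approximation in the
dilated frame. Apply $\theta_j(D)$ to its vectors, discard the zero vectors,
and take the union over $j$. This is a labelled frame with
$M_a=\sum_j\theta_j(D)M_a^j\theta_j(D)$.

\medskip\noindent\emph{Error.}
Take $\tilde\theta\in C_c^\infty(\R^d\setminus0)$ with values in $[0,1]$,
equal to 1 on $\supp\theta$. For $j\ge1$ put
$\tilde\theta_j=\tilde\theta(\cdot/L)$ and $a_j=a\tilde\theta_j$. Undoing the
dilation turns $a_j$ into $c_j(L^{-1/2}z)$, where the functions
$c_j(x,k)=a(x,Lk)\tilde\theta(k)$ form a bounded set in $C_c^\infty$. Lemma
\ref{lem:duhamel}, applied also to $\tilde\theta_j$, gives
\[
\|M^j_{a_j}-a_j^w\|+\|M^j_{\tilde\theta_j}-\tilde\theta_j(D)\|
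\le C\big(bL^{-1/2}+R^2L^{-1}\big)\le CL^{\sigma-1}.
\]
Since $|a-a_j|\le C(1-\tilde\theta_j)$ and $\theta_j(1-\tilde\theta_j)=0$, we
get from (\ref{eq:dom}) that
\[
\|\theta_j(D)M^j_{a-a_j}\theta_j(D)\|
\le C\|\theta_j(D)M^j_{1-\tilde\theta_j}\theta_j(D)\|\le CL^{\sigma-1}.
\]
We use two standard facts about semiclassical symbols with all derivatives
bounded \cite[Chapter 4]{Zw}. Their Weyl and standard quantizations differ by
$O(h)$ in norm, and quantization is multiplicative up to $O(h)$. With $h=1/L$,
they give $\theta_j(D)a_j^w\theta_j(D)=a(x,D)\theta_j(D)^2+O(L^{-1})$. Only
scales $L\ge cK$ act on frequencies above $K$, so summing a geometric series
proves the estimate for large $K$. For bounded $K$ it holds because $M_a$ and
$a(x,D)$ are bounded.

\medskip\noindent\emph{Redundancy.}
Let $\hat f$ be supported in $[-K,K]^d$, so that only scales $L\le K$ matter.
Put $E_j=\Omega_j\cap[-K,K]^d$ and fix $\tau+1/2<\tau'<1$. At scale $j$, keep
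the indices with $x_\mu\in[0,1]^d$ and
$\operatorname{dist}(k_\mu,E_j)\le K^{\tau'}$. The $m$-th Fourier coefficient
of $v_j$ in $s$ couples the frequency $k$ only to labels
$k_\mu=k+L^{1/2}(m+O(1))$. Its norm is at most $C_N(K^\tau/|m|)^N$ for every
$N$. Labels farther than $K^{\tau'}$ from $E_j$ involve only
$|m|\ge cK^{\tau'-1/2}$, so they carry energy $O(K^{-\infty})\|f\|^2$. Thus
(\ref{eq:count}) holds for large $K$.

The labels at scale $j$ come from $P$ translates of the lattice
$L^{-1/2}\frac{2\pi}\ell\Z^d\times L^{1/2}n\Z^d$. Hence
\[
N(K)\le P\Big(\frac\ell{2\pi n}\Big)^d\sum_{L\le K}
\big(1+O(L^{-1/2})\big)\big(|E_j|+O(K^{d-1+\tau'})\big).
\]
The shells overlap only where $L\le|k|_\infty\le\ell L$, so
$\sum|E_j|\le(2\ell^d-1)(2K)^d$. The error terms sum to $o(K^d)$, and the
bound on $\rho$ follows.

\medskip\noindent\emph{Localization.}
If $v_j=v(t)$, then
\[
\hat\vf_\mu(k)=\theta_j(k)\,L^{-d/4}e^{-\ii x_\mu\cdot k}\,
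G_\mu\big(L^{-1/2}(k-k_\mu)\big),
\]
where the $G_\mu$ form a bounded set in $C_c^\infty$. This implies
(\ref{eq:parabolic}).
\end{proof}

It remains to solve $b(v)=0$ with $P$ close to $2n^d$. In one variable, a
single extra row suffices to solve the equations on half of the matrix
entries.

\begin{lemma}\label{lem:parity}
For every $n\ge2$ there are a real diagonal matrix $Y$ of size $n+1$ and a
smooth $u:[-1,1]\to\R^{(n+1)\times n}$ with $u^Tu=1$, such that
\[
(u^Tu')_{ll'}=0,\qquad(u^TYu)_{ll'}=(t+l)\,\delta_{ll'}
\qquad\text{whenever }l\equiv l'\pmod2 .
\]
\end{lemma}

\begin{proof}
For matrices of size $n+1$, let $\mathcal P$ keep the entries with $l,l'\le n$
and $l\equiv l'\pmod 2$, and erase the others. Let $\mathfrak s$ be the space
of real symmetric matrices fixed by $\mathcal P$, and $\mathfrak a$ the space
of real antisymmetric matrices annihilated by $\mathcal P$. Let $A$ be the
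adjacency matrix of the path $1,\dots,n+1$. Note that $\mathcal PA=0$.

We claim that $B\mapsto\mathcal P[A,B]$ maps $\mathfrak a$ onto $\mathfrak s$.
Let $X\in\mathfrak s$ be orthogonal to its range, so that $\tr([X,A]B)=0$ for
all $B\in\mathfrak a$. The antisymmetric matrix $[X,A]$ only couples indices
of opposite parity. It thus lies in $\mathfrak a$, and must vanish. Since
$X\mathbf e_{n+1}=0$, we get $XA^m\mathbf e_{n+1}=0$ for all $m\ge0$. The
vectors $A^m\mathbf e_{n+1}$ span $\R^{n+1}$, so $X=0$.

Surjectivity is an open condition. So for symmetric $G$ near $A$ there is a
smooth choice of $B(G)\in\mathfrak a$ with $\mathcal P[G,B(G)]=\mathcal P1$.
For a large $\Lambda$, put $G_0=A+\Lambda^{-1}\diag(1,\dots,n+1)$ and solve
\[
U'=\Lambda^{-1}UB(U^TG_0U),\qquad U(0)=1 .
\]
The solution is orthogonal and moves at speed $O(1/\Lambda)$, so it exists on
$[-1,1]$. The matrix $G=U^TG_0U$ obeys $G'=\Lambda^{-1}[G,B(G)]$. Hence
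\[
\mathcal P(\Lambda G(t))=\mathcal P\big(t+\diag(1,\dots,n+1)\big),
\qquad\mathcal P(U^TU')=0 .
\]
Diagonalize $\Lambda G_0=U_0^TYU_0$ with $U_0$ orthogonal, and let $u$ consist
of the first $n$ columns of $U_0U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\mathbf u(t)=u(t_1)\otimes\dots\otimes u(t_d)$. Let $\Pi_0$ and $\Pi_1$
project $\C^p$ onto the coordinates with $l_1+\dots+l_d$ even and odd,
respectively. Define
\[
v(t)=\begin{pmatrix}\mathbf u(t)\Pi_0\\ \mathbf u(t)\Pi_1\end{pmatrix},
\qquad P=2(n+1)^d ,
\]
and let $Y_i$ act as $Y$ on the $i$-th tensor factor in both blocks. Then
$v^*v=1$. The matrices $\mathbf u^T\pd_{t_i}\mathbf u$ and
$\mathbf u^TY_i\mathbf u$ act only on the index $l_i$. We obtain
$v^*\pd_{t_i}v$ and $v^*Y_iv$ from them by the map
$X\mapsto\Pi_0X\Pi_0+\Pi_1X\Pi_1$, which erases exactly the entries that
change the parity of $l_i$. By Lemma \ref{lem:parity},
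\[
v^*\pd_{t_i}v=0,\qquad v^*Y_iv=t_i+\Delta_i .
\]
So $b(v)=0$. Apply Lemma \ref{lem:scales} with $v_j=v$, $\sigma=\tau=0$, and
$n$ large.
\end{proof}

The trivial profile $v=1$, with $P=p$ and $Y_i=0$, satisfies Lemma
\ref{lem:scales} with $\sigma=1/2$ and $\tau=0$. It gives parabolic frames
with $\rho\le1+\eps$ and error $O(K^{-1/2})$. Hence Theorem
\ref{thm:lower}(iii) is sharp in the rate as well as in the threshold.

\subsection{Frames of redundancy $1+\eps$}

Inequality (\ref{eq:master}) leaves a frame of low redundancy one way to be
accurate: its coefficients may have small tails over many scales. The next
result shows that this possibility is real.

\begin{theorem}\label{thm:one}
For every $d\ge2$ and $\eps>0$ there is a labelled frame with $\rho\le1+\eps$
such that $e_a(K)\le C_aK^{-1+\eps}$ for every symbol $a$ and all $K\ge1$.
\end{theorem}

The proof reduces the bias in stages. Each stage adds $2d$ rapidly oscillating
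rows to the profile, however many columns it has.

\begin{proof}
Take $Y_i=0$, and write $y=(t,s)$ for the $2d$ variables on $Q\times\Sigma$.
Put $\im X=(X-X^*)/2\ii$, and set $A_i=0$ and $A_{d+i}=t_i+\Delta_i$ for
$i\le d$. By (\ref{eq:bias}), we must make the Hermitian matrices
\[
E_i=A_i-\im(v^*\pd_iv),\qquad1\le i\le2d,
\]
small. Let $\lambda$ be a large multiple of $n$. Write $F=O_q(\delta)$ if
$\|\pd^\beta F\|_\infty\le C_\beta\,\delta\lambda^{q|\beta|}$ for all $\beta$,
with constants independent of $\lambda$. We show by induction on $q$ that, for
all large $\lambda$, there is a profile with $P=p+2dq$ rows and
\begin{equation}\label{eq:induction}
v=O_q(1),\qquad E_i=O_q(\lambda^{-q}),\qquad
\|\nabla v\|_\infty\le C\lambda^{1/2}.
\end{equation}
For $q=0$ take $v=1$.

Given $v$, put $\Lambda=\lambda^{q+1}$ and $\delta=C\lambda^{-q}$, with $C$ so
large that $\|E_i\|_\infty\le\delta/2$. Define the row vectors
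\[
\gamma_i(y,\theta)=\sum_{m=1}^pm^{-1/2}\,\mathbf e_m^*
\Big(e^{\ii m\theta}\big(1+E_i(y)/\delta\big)^{1/2}+e^{-\ii m\theta}\Big).
\]
The mean over $\theta$ of $\im(\gamma_i^*\pd_\theta\gamma_i)$ is
$(1+E_i/\delta)-1=E_i/\delta$. So there is a Hermitian matrix
$\kappa_i(y,\theta)$, a trigonometric polynomial in $\theta$ of mean zero,
with
\[
\pd_\theta\kappa_i=E_i/\delta-\im(\gamma_i^*\pd_\theta\gamma_i).
\]
The coefficients of $\gamma_i$ and $\kappa_i$ are $O_q(1)$. Let $u$ be the
$2d$-by-$p$ matrix with rows $(\delta/\Lambda)^{1/2}\gamma_i(y,\Lambda y_i)$,
and let $\kappa=(\delta/\Lambda)\sum_i\kappa_i(y,\Lambda y_i)$. Both are well
defined on $Q\times\Sigma$ because $n$ divides $\Lambda$. A derivative in the
first argument of $\gamma_i$ or $\kappa_i$ costs only $\Lambda/\lambda$, so
\begin{equation}\label{eq:step}
\im(u^*\pd_iu)+\pd_i\kappa=E_i+O_{q+1}(\delta/\lambda).
\end{equation}

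The new profile is
\[
v_+=\begin{pmatrix}v\Phi\\ u\end{pmatrix},\qquad
\Phi=e^{\ii\kappa}(1-u^*u)^{1/2}.
\]
It obeys $v_+^*v_+=1$. Since $\kappa$ and $u^*u$ are
$O_{q+1}(\delta/\Lambda)$, we have
$\Phi=1+\ii\kappa-\frac12u^*u+O_{q+1}(\delta^2/\Lambda^2)$. In the identity
\[
\im(v_+^*\pd_iv_+)=\Phi^*(A_i-E_i)\Phi+\im(\Phi^*\pd_i\Phi)+\im(u^*\pd_iu),
\]
the first term is therefore $A_i-E_i+O_{q+1}(\delta/\Lambda)$, and the second
is $\pd_i\kappa+O_{q+1}(\delta^2/\Lambda)$. By (\ref{eq:step}), the sum is
$A_i+O_{q+1}(\lambda^{-q-1})$. Also $v_+=O_{q+1}(1)$, and
\[
\|\nabla v_+\|_\infty\le\|\nabla v\|_\infty+C\delta+C(\delta\Lambda)^{1/2}
\le C\lambda^{1/2}.
\]
This completes the induction.

Fix $q$ with $\sigma=1/(2q+2)\le\eps$. At scale $L$, use (\ref{eq:induction})
with an admissible $\lambda\asymp L^\sigma$. Since $q\sigma=1/2-\sigma$, Lemma
\ref{lem:scales} applies with $\tau=q\sigma$. The resulting frame has
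$\rho\le(1+C_d/n)(1+2dq/n^d)$, which is at most $1+\eps$ for $n$ large.
\end{proof}

\section{Conclusion}

The exponent $1/2$ in the diagonal approximation of \cite{DLB,HMS} can be
doubled by changing the tight frame. As long as the diagonal samples the
symbol, it cannot be raised further. The critical redundancy for the rate
$K^{-1}$ is two in every dimension $d\ge2$, so passing from 2D to 3D imaging
does not raise it. Below that value, frames localized like curvelets remain at
the exponent $1/2$.

The results are asymptotic. We have not tracked how the constants grow as
$\eps\to0$, nor tested the frames numerically. Three questions remain open:
the case $\rho=2$ itself, the exact order between $K^{-1}\log K$ and
$K^{-1+\eps}$ for general frames with $1<\rho<2$, and the best rate when the
diagonal is fitted freely, as it would be by probing.

\end{document}
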